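# A HALLUCINATING TRANSFORMER PROVABLY KNOWS, FORGETS, AND RELEARNS THE ANSWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shallow transformer trained on hierarchical classification can identify the coarse class while spreading its probability evenly over the fine-grained labels. We ask whether its attention output nevertheless contains the right answer. We follow the accuracy of the best decoder of this output, which equals the greedy accuracy, along the entire gradient flow. Let $p$ be the frequency of the fine-grained cue and $\eta$ the variance of the token noise. The accuracy starts near one. Above a noise threshold that is polylogarithmic in $p$, it falls to chance along an explicit curve, and later returns to one permanently. Outside a constant-factor window of noise levels, the logarithm of the recovery time is asymptotic to
$$\min\Big\{2\log\frac1p,\ \frac1{4\eta}\Big(\frac1K+\frac1M\Big)\Big\},$$
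where $K$ and $M$ count the signal and non-relevant patterns. The second term describes a recovery that needs no fine-grained data. Exponentially rare errors in token selection come to dominate the gradient and force attention to soften.

## 1 INTRODUCTION

A model that gives a wrong answer may lack the relevant information, or it may hold the information and fail to use it. Studies of language models find many errors of the second kind (Ruscio & Thompson, 2026; Yeom et al., 2026). The distinction matters because a better decoder can repair only the second kind.

Anonymous (2026) introduced a model in which this distinction can be examined exactly. Every input has a token revealing a coarse label, and a fraction $p$ of inputs also has a token revealing a fine-grained label. Training concentrates attention on the common token. With very small noise, the probability of the correct fine-grained label stays near chance for a long time. With noise variance above a constant multiple of $p$, it stays there forever. These results concern probability mass and do not determine what the representation contains.

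We ask: **when this transformer hallucinates, does it know the answer?** The answer can change twice during training, although the data distribution is fixed and the loss always decreases. Our contributions are as follows:

- **An exact forgetting curve.** We compute the accuracy of the best decoder while attention concentrates, and its minimum over all time (Theorem 1). This locates the noise threshold for forgetting.
- **Relearning, with a sharp time exponent.** We prove that the accuracy returns to one and stays there (Theorem 2).
- **Recovery without fine-grained data.** When the cue is extremely rare, the query norm first grows to order $\log(1/\eta)$ and then shrinks to order one. This restores the fine-grained label on a time scale independent of $p$.

Appendix A discusses related work.

## 2 PROBLEM SETTINGS

**Data.** We use the distribution of Anonymous (2026). Fix $K,L,T\ge2$ and $M\ge1$, and orthonormal patterns $\{\mu_k\}_{k\le K}$, $\{\nu_l\}_{l\le L}$, $\{\xi_j\}_{j\le M}$ in $\mathbb R^d$. The label $(k,l)$ is uniform. A sequence of $T$ tokens contains the *signal* $\mu_k$ at a random position. With probability $p$ it is *specified* and also contains the *nuance* $\nu_l$. Otherwise it is *general*. The remaining tokens are uniform draws from the $\xi_j$. Each token receives independent $\mathcal N(0,\eta I)$ noise, so $\eta=\sigma^2/d$ in the original notation.

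**Model and training.** For the token matrix $X\in\mathbb R^{d\times T}$, the attention output and the $KL$ logits are
$$o=X\,\mathrm{Softmax}(X^\top v),\qquad f(X)=Wo .$$
Both $W$ and $v$ start at zero and follow gradient flow on the population cross-entropy $\mathcal L$.

**Definition 1 (Decodable accuracy).** *$\mathrm{Acc}(t)$ is the largest probability, over all functions of the attention output at time $t$, of returning the full label of a specified sequence.*

**Proposition 1.** *For $p,\eta,t>0$, greedy decoding, which returns the largest logit, attains $\mathrm{Acc}(t)$.*

Thus a greedy failure in this model is a loss of information that no probe of $o$ can repair.

**Asymptotic regimes.** Put
$$H=\log\frac1p,\qquad \kappa=\frac{KM}{K+M},\qquad \gamma=\frac{2M}{K+M},\qquad B=\frac{(T-1)L(K-1)}{2\kappa}.$$
We assume $\kappa>1$, which excludes only $M=1$ and $K=M=2$. We also exclude the borderline case $K=3M$.

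Fix any $\alpha>4$. We let $\eta\to0$, with $p>0$ in either of two ranges:
$$\text{data-driven: }\ H^{-\alpha}\le\eta\le\frac{c_0}{H},\qquad\qquad \text{noise-driven: }\ \eta\ge\frac1{4H}.$$
Here $c_0\le1/(18\kappa)$ is a small positive constant depending only on $K,L,M,T$. All $o(1)$ terms are uniform in $p$ and over the stated times. In particular, the noise-driven regime covers fixed small noise with $p\to0$.

## 3 MAIN RESULTS

For independent standard Gaussians $g_j$, let $\Psi_n(z)=\mathbb P(z+g_1>\max_{2\le j\le n}g_j)$. On $[0,\infty)$ this function increases from $1/n$ to $1$. Define
$$\mathcal C(\lambda)=\Psi_L\Big(\frac{(B\lambda^2)^{-\gamma/2}}{\sqrt\eta}\Big),\qquad \Lambda=\min\Big\{2H,\ \frac1{4\kappa\eta}\Big\}.$$
The first term attains the minimum in the data-driven regime, and the second in the noise-driven regime.

### 3.1 The Transformer Knows and Then Forgets

**Theorem 1 (Forgetting curve).** *Fix $\varepsilon\in(0,1)$. In both regimes:*

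*(i) For all $t>0$, greedy decoding returns the correct coarse label with probability $1-o(1)$, on both sequence types.*

*(ii) For $0<t\le e^{(1-\varepsilon)\Lambda}$, we have $\mathrm{Acc}(t)=\mathcal C(\log(e+t))+o(1)$.*

*(iii) $\inf_{t>0}\mathrm{Acc}(t)=\mathcal C(\Lambda)+o(1)$.*

By (ii), the model knows the answer at every fixed positive time. Substituting $\Lambda$ in (iii), and noting that $\gamma>1/2$ exactly when $K<3M$, gives the threshold for forgetting.

**Corollary 1.** *If $K>3M$, then $\inf_t\mathrm{Acc}(t)\to1$. If $K<3M$, then*
$$\inf_{t>0}\mathrm{Acc}(t)\longrightarrow\begin{cases}1,&\eta H^{2\gamma}\to0,\\ \Psi_L\big((4B)^{-\gamma/2}\lambda^{-1/2}\big),&\eta H^{2\gamma}\to\lambda\in(0,\infty),\\ 1/L,&\eta H^{2\gamma}\to\infty.\end{cases}$$

### 3.2 The Transformer Relearns

**Theorem 2 (Permanent recovery).** *Fix $\varepsilon\in(0,1)$. In both regimes,*
$$\mathrm{Acc}(t)=1-o(1)\qquad\text{for all }t\ge e^{(1+\varepsilon)\Lambda}.$$
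*In the noise-driven regime, there is also a constant $C_\varepsilon$, independent of $\eta$ and $p$, such that*
$$\sup_{t\ge0}\|v(t)\|=(2\sqrt\kappa+o(1))\log\frac1\eta,\qquad \sup_{t\ge e^{(1+\varepsilon)\Lambda}}\|v(t)\|\le C_\varepsilon .$$

When forgetting occurs, the two theorems place the recovery at time $e^{(1+o(1))\Lambda}$. We make the following remarks.

**Why the model forgets.** The nuance enters the attention output with weight about $(B\log^2t)^{-\gamma/2}$. The signal token brings its own noise, of size $\sqrt\eta$, into the same output. Once the nuance weight falls below this level, the cue cannot be read.

**Recovery from data.** Noise keeps the fine-grained head tiny, but the head remains positive. It pulls attention toward the nuance with a force of order $p^2$, up to logarithmic factors. The opposing force from the coarse task decays roughly as $1/t$, so the nuance prevails at $t=p^{-2+o(1)}$.

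**Recovery from noise.** A correctly selected signal token is misread with probability about $e^{-1/(4\eta)}$. A non-relevant token outscores the signal with probability about $e^{-1/(4\kappa\eta)}$, and scaling up the query does not reduce this probability. For $\kappa>1$, the second error is the bottleneck. To push the loss below it, the model must keep some weight on tokens that lose the comparison. This protection against selecting the wrong token also readmits the nuance. The proof uses only upper bounds on $p$, so the conclusions about $\mathrm{Acc}$ hold even at $p=0$.

**Comparison with Anonymous (2026).** Our regimes lie within their Theorem 3, where the probability of the correct fine-grained label stays near chance forever. The full cycle of knowing, forgetting and relearning is invisible to that metric.

In the smaller-noise range of their Theorem 2, greedy decoding succeeds throughout the plateau. Their Appendices G and H bound $\|v\|$ by $O(\log H)$ there, so typical attention weights are at least $H^{-O(1)}\gg\sqrt\eta$. Hence sampling starts to fail permanently at noise of order $p$, up to logarithms. For $K<3M$, information loss sets in at the much larger order $(\log(1/p))^{-2\gamma}$.

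## 4 LIMITATIONS AND CONCLUSION

**About the parameter range.** We do not treat the window $c_0<\eta H<1/4$. There, specified sequences in which noise lifts the nuance above the signal can also affect the gradient. We do not treat $\kappa\le1$, $K=3M$, or noise below every power of $1/H$.

**About the training model.** The results are asymptotic statements about population gradient flow, and we report no experiments. The fine-grained logits are very small, so sampling error in the head could spoil greedy decoding. Definition 1 does not depend on the head. Noise-driven recovery, however, relies on rare events that a small training set may not contain.

In summary, a constant hallucination rate can conceal the loss and later return of the correct answer. Token noise makes the loss possible and, when the cue is very rare, also causes the return.

## A RELATED WORK

**Hallucination during training.** Nichani et al. (2025) identify a hallucination stage in factual recall. The closest work is Anonymous (2026). From it we take the four-scalar reduction, the Gaussian representation, the coordinate $\chi$, and the noiseless version of (7) with its exponent $\gamma$. We also adapt its barrier for the fine-grained head and its use of loss dissipation to make success permanent. Its long-time estimates for the query require $\eta\le pH^{-\gamma}$. Our noise is much larger, and in Appendix E Gaussian tail events drive the dynamics.

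**Transient features.** Kleinman et al. (2020) observe that fine-label information rises and falls under coarse supervision. Xue et al. (2023) prove early learning of subclasses in a contrastive model and observe their later loss experimentally. Palit et al. (2026) study collapse and recovery during fine-tuning, where the facts remain in the representation. Gusev et al. (2026) analyze nonmonotone accuracy at vanishing initialization. We prove both loss and recovery for the optimal decoder under a fixed distribution.

**Sharpening and softening of attention.** Tarzanagh et al. (2023) and Varre et al. (2026) give conditions under which training concentrates attention. Chen et al. (2026) explain a focus–dilution cycle through moving embeddings. Our embeddings are fixed, and noise-driven softening comes from rare selection errors.

## B PRELIMINARIES

Write $\ell=\log(1/\eta)$ and $\varphi(w)=w-\eta w^2$. Constants $c,C>0$ do not depend on $\eta,p,t$. The symbol $O(\eta^\infty)$ means $O(\eta^N)$ for every $N$. In both regimes, $p$ and $e^{-c\Lambda}$ are $O(\eta^\infty)$. In the data-driven regime, $\ell\asymp\log H$. Let $\bar N$ be the standard Gaussian upper tail.

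### B.1 The reduced flow

We use the following results of Anonymous (2026, Theorem 1, Appendices E.3 and F, and equation (75)).

The flow is described by scalars $(w,h,x,y)$, called $(w_\mu,w_\nu,v_\mu,v_\nu)$ there. Up to a common shift, the logit of $(k,l)$ is $w\langle o,\mu_k\rangle+h\langle o,\nu_l\rangle$. The query is orthogonal to all contrasts $\mu_k-\mu_{k'}$ and $\nu_l-\nu_{l'}$.

List the signal first and the nuance second. Up to a common shift, the attention scores are
$$s=m+\sqrt\eta\,Rg,\qquad R=\|v\|,\qquad g\sim\mathcal N(0,I_T).$$
Here $m=(x,0,\dots,0)$ on general sequences and $m=(x,y,0,\dots,0)$ on specified ones. Let $(a_i)=\mathrm{Softmax}(s)$, $a=a_1$ and $A=\sum_ia_i^2$. Let $b=a_2$ on specified sequences and $b=0$ otherwise. Given $s$, the coarse and fine logits are independent, with laws $w\,\mathcal N(ae_k,\eta AI)$ and $h\,\mathcal N(be_l,\eta AI)$ up to shifts.

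Let $\Phi_n(w,a,A)=\mathbb E[-\log q_1]$, where $q$ is the softmax of $w\,\mathcal N(ae_1,\eta AI_n)$. Then $\mathcal E:=\mathcal L-\log L=U+V+Z$, with
$$U=(1-p)\,\mathbb E_{\rm gen}\Phi_K(w,a,A),\qquad V=p\,\mathbb E_{\rm sp}\Phi_K(w,a,A),$$
$$Z=(1-p)\,\mathbb E_{\rm gen}\Phi_L(h,0,A)+p\,\mathbb E_{\rm sp}\Phi_L(h,b,A)-\log L .$$

The coordinate $\chi=y-(1-\gamma/2)x$ diagonalizes their Gram matrix. With $\kappa'=L(K+M)/(K+L+M)$ and $D=L(K-1)$, we have $R^2=\kappa x^2+\kappa'\chi^2$ and
$$D\dot w=-\partial_w\mathcal E,\quad K(L-1)\dot h=-\partial_h\mathcal E,\quad \kappa\dot x=-\partial_x\mathcal E,\quad \kappa'\dot\chi=-\partial_\chi\mathcal E. \tag{1}$$
In particular, $-\dot{\mathcal E}\ge D\dot w^2+\kappa\dot x^2+\kappa'\dot\chi^2$.

For a function $f$ of the scores and $i\in\{x,\chi\}$,
$$\partial_i\mathbb Ef=\mathbb E\big[(\partial_im+\sqrt\eta\,(\partial_iR)\,g)\cdot\nabla f\big],\qquad|\partial_iR|\le C. \tag{2}$$
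Bounds derived from (2) extend to $R=0$ by continuity.

### B.2 The conditional loss

Put $r=\mathbb E[1-q_1]$ and $\tilde r=\mathbb E[1-|q|^2]$, so $0\le\tilde r\le2r$.

**Lemma B.1.** *For $w\ge0$, $a\in[0,1]$ and $A\in[1/T,1]$:*

*(a) $\partial_a\Phi_n=-wr$, $\ \partial_A\Phi_n=\frac12\eta w^2\tilde r$, and $\partial_w\Phi_n=-ar+\eta wA\tilde r$.*

*(b) $|\partial_a\log r|\le w$ and $|\partial_A\log r|\le\eta w^2$.*

*(c) $r\le ne^{-w'a+\eta w'^2A}$ for every $w'\in[0,w]$. If $2\eta wA\le a$, then $r\asymp\Phi_n\asymp e^{-wa+\eta w^2A}$.*

*(d) $\log(1+(n-1)e^{-wa})\le\Phi_n\le C(1+\sqrt\eta\,w)\,r$.*

*(e) $\Phi_n/\log2\ge1-\Psi_n(a/\sqrt{\eta A})\ge\bar N\big(a\sqrt{T/(2\eta)}\big)$.*

*Proof.* Differentiation and Gaussian integration by parts give (a), and also
$$\partial_ar=-w\,\mathbb E[q_1(1-q_1)],\qquad \partial_Ar=\eta w^2\,\mathbb E[q_1(q_1-|q|^2)].$$
Since $|q_1-|q|^2|\le1-q_1$, part (b) follows.

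Write the logit differences as $wY_j$, with $Y_j\sim\mathcal N(-a,2\eta A)$ for $j\ge2$. Then $1-q_1\le\sum_j\min(1,e^{wY_j})\le\sum_je^{w'Y_j}$. Also $1-q_1\le-\log q_1\le\sum_je^{wY_j}$. Conversely, exponential tilting gives
$$r\ge\mathbb E\frac{e^{wY_2}}{1+e^{wY_2}}=e^{-wa+\eta w^2A}\,\mathbb E\frac1{1+e^{w(Y_2+2\eta wA)}}.$$
The last expectation is at least $1/2$ when $2\eta wA\le a$. This proves (c).

The lower bound in (d) is Jensen's inequality. For the upper bound, use $-\log q_1\le\sum_j\log(1+e^{wY_j})$ and $\log(1+e^z)\le2e^z/(1+e^z)+z_+$. Then use $\mathbb E(Y_j)_+\le C\sqrt\eta\,\mathbb P(Y_j>0)\le C\sqrt\eta\,r$.

Finally, $q_1\le1/2$ whenever some $Y_j\ge0$, which gives (e). ∎

**Proof of Proposition 1.** By Lemma B.1(a), $\dot w>0$ at $w=0$ and $\dot h>0$ at $h=0$. So both heads are positive for $t>0$.

Let $\Pi$ project onto the span of the contrasts. Reveal the token positions and $(I-\Pi)X$. These are independent of the label and determine both the attention weights and $(I-\Pi)o$. Given them, $\Pi o$ is an isotropic Gaussian with mean $a\Pi\mu_k+b\Pi\nu_l$, whose norm does not depend on the label.

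The most likely label therefore maximizes $\langle o,\mu_k\rangle$ and $\langle o,\nu_l\rangle$ separately. This is the greedy label, and it does not use the revealed information. ∎

The proof also gives
$$\mathrm{Acc}=\mathbb E_{\rm sp}\big[\Psi_K(a/\sqrt{\eta A})\,\Psi_L(b/\sqrt{\eta A})\big]. \tag{3}$$
Each attention weight equals its *clean value*, at $s=m$, times $e^{O(\sqrt\eta R|g|)}$. Since $\Psi_n(e^z)$ is uniformly continuous in $z$, clean values may be used in (3), with error $o(1)$, whenever $\sqrt\eta R\to0$.

### B.3 Estimates on the three loss terms

From now on, $r$ refers to the coarse head unless stated otherwise. Put $F(s)=\Phi_K(w,a,A)$ and
$$\bar r=\mathbb E_{\rm gen}r,\qquad\Gamma=-\partial_wU,\qquad G=\frac{(T-1)w}{e^x+T-1}\,\Gamma.$$
We have $|\nabla a|+|\nabla A|\le C(1-a)$. For $\eta w\le1$, Lemma B.1 therefore gives
$$|\nabla\log r|\le Cw(1-a),\qquad|\nabla F|\le Cwr(1-a), \tag{4}$$
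$$-\partial_{s_1}F=wa\big[r(1-a)-\eta w\tilde r(a-A)\big]=-w(1-a)\,\partial_wF+\eta w^2\tilde r(A-a^2). \tag{5}$$

**Lemma B.2 (When typical sequences dominate).** *Fix $\zeta\in(0,1/2)$ and $C_1>0$. Suppose $\eta w\le\frac12-\zeta$, $x\ge-\eta$ and $R\le C_1\ell$. If $w>\eta^{-1/2}$, suppose also that*
$$x\ge\zeta\ell,\qquad\varphi(w)\le(1-\zeta)\Lambda',\qquad\text{where }\Lambda'=\frac{x^2}{4\eta R^2}.$$
*Then*
$$U\asymp\Gamma=e^{-\varphi(w)+O(1+we^{-x})},\qquad-\partial_xU=(1+O(\eta^c))G,\qquad\partial_\chi U=O(\eta^c)G.$$

*Proof.* Let $\mathcal O=\mathbb R^T$ if $w\le\eta^{-1/2}$. Otherwise let $\mathcal O$ be the ball $|s-m|\le(1-\zeta/3)x/\sqrt2$, on which $1-a\le Te^{-\zeta x/3}$. In both cases, (4) gives $|\nabla\log r|\le C\eta^{-1+\zeta^2/3}$ on $\mathcal O$. With $\vartheta=\zeta^2/8$, it follows that
$$|\log r(s)-\log r(m)|\le\eta^{2\vartheta-1/2}|g|\qquad\text{on }\mathcal O.$$
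Restricting to $|g|\le1$ gives $\bar r\ge c\,r(m)\exp(-\eta^{2\vartheta-1/2})$.

Call $g$ *typical* if $|g|\le\eta^{\vartheta-1/2}$. The atypical part of $\mathcal O$ contributes at most $r(m)\exp(-\eta^{2\vartheta-1}/4)$ to $\mathbb E[(1+|g|)r]$. When $\mathcal O$ is a ball, its complement contributes at most $\eta^{-C}e^{-(1-2\zeta/3)\Lambda'}$. In that case $\Lambda'\ge c/\eta$, and Lemma B.1(c) gives $r(m)\ge e^{-(1-\zeta+o(1))\Lambda'}$. Thus the whole atypical contribution is $O(\eta^\infty)\bar r$. Since $e^{-x}\ge\eta^C$, it can be ignored in every claimed estimate.

For typical $g$, all weights are within a factor $1+O(\eta^c)$ of their clean values. In particular, $a\ge1/(2T)$ and $a-2\eta wA\ge\zeta a$. Lemma B.1 then gives
$$-\partial_wF\asymp r\asymp F\asymp e^{-\varphi(w)+O(we^{-x})},$$
which proves the first claim.

Next, $0\le A-a^2\le(1-a)^2$ and $\eta w(1-a)=O(\eta^c)$. Hence the last term of (5) is $O(\eta^c)wr(1-a)$. By (4), so is the term containing $g$ in (2). Taking expectations proves the other two claims. ∎

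In the data-driven regime, let $\Omega$ be the region
$$\tfrac12H\le w\le3H,\quad x\ge\tfrac{\kappa}{\kappa+\kappa'}\log H,\quad x-y\ge\tfrac\gamma{10}\log H,\quad R\le3\sqrt{\kappa+\kappa'}\,\log H.$$

**Lemma B.3 (The remaining terms).**

*(a) At all times, $h\le Cp/\eta$ and $|Z|+|\partial_xZ|+|\partial_\chi Z|\le Cp^2/\eta$.*

*(b) If $\eta w\le1$, then $V+|\nabla V|\le Cp/\eta$.*

*(c) If $c_0$ is small enough, then on $\Omega$ Lemma B.2 applies, $\Gamma=e^{-\varphi(w)+o(H)}$, and $V+|\nabla V|\le p^{1/2}\Gamma$.*

*Proof.* For $h\le1$, the fine head has $\tilde r\ge c$, so $\partial_hZ\ge c\eta h-p$. This bounds $h$. By Lemma B.1(a) and (2), $Z$ and its query derivatives are $O(ph+\eta h^2)$, which proves (a).

Similarly, $V+|\nabla V|\le Cp(1+w)\,\mathbb E_{\rm sp}[(1+|g|)r]$, which proves (b).

On $\Omega$ we have $\eta w\le3c_0$ and $\Lambda'\ge cH/c_0$, so Lemma B.2 applies for small $c_0$. Also $we^{-x}=o(H)$. On specified sequences, the clean signal score leads all others by at least $c\log H$. Noise removes half of this lead only if $|g|\ge c/\sqrt\eta$. That event contributes at most $e^{-c/\eta}\le p^3\le e^{-\varphi(w)}$ to $\mathbb E_{\rm sp}[(1+|g|)r]$. Off that event, $a=1-o(1)$ and $r\le e^{-\varphi(w)+o(H)}$. This proves (c). ∎

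## C PROOF OF THEOREM 1: THE FORGETTING PHASE

**Strategy.** Before time $e^{(1-\varepsilon)\Lambda}$, typical general sequences determine the motion of $w$ and $v$. We use $w$ as a clock and integrate.

Fix $\varepsilon$ and follow the flow until $\varphi(w)=(1-\varepsilon/2)\Lambda$. Since $\Lambda\le1/(4\kappa\eta)$ and $\kappa>1$, we have $\eta w\le\frac12-c$ throughout. Stop also at the first violation of
$$x\ge-\eta,\qquad|\chi|\le1,\qquad|x-2\log(1+w)|\le C_2, \tag{6}$$
where $C_2$ is a large constant. If $w>\eta^{-1/2}$, then (6) gives $x\ge\ell-C$ and $x^2/R^2=1/\kappa-o(1)$. So Lemma B.2 applies, and $U\asymp\Gamma\asymp e^{-\varphi(w)}$.

The derivatives of $V+Z$ in $w,x,\chi$ are $O(\eta^\infty)\Gamma$. For $Z$, use Lemma B.3(a) and $p^2\le e^{-\Lambda}$. For $V$ in the noise-driven regime, use part (b) and $p\le e^{-\Lambda}$. For $V$ in the data-driven regime, use part (b) when $w\le H/2$ and part (c) otherwise.

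Thus $w$ increases. Dividing the equations in (1) gives
$$(e^x+T-1)\frac{dx}{dw}=(1+O(\eta^c))\,2Bw+O(\eta^\infty),\qquad\frac{d\chi}{dw}=\frac{O(\eta^c)}{1+w}.$$
Integrate these equations, together with $\dot w\asymp e^{-\varphi(w)}$. After decreasing $c$, we obtain
$$e^x+(T-1)x=1+(1+o(1))Bw^2+O(\eta^\infty),\qquad\chi=O(\eta^c),\qquad1+t\asymp e^{\varphi(w)}. \tag{7}$$
These bounds strictly improve (6). They therefore hold on the whole interval, which includes all $t\le e^{(1-\varepsilon)\Lambda}$.

The clean signal weight is at least $1/T-o(1)$ on both sequence types, so (i) holds on this interval.

If $w\le\ell$, then the clean nuance weight is at least $\ell^{-C}$, and both sides of (ii) are $1-o(1)$. If $w\ge\ell$, the clean values satisfy $a,A\to1$ and
$$b\sim e^{\chi-\gamma x/2}\sim(Bw^2)^{-\gamma/2}.$$
Hence $\mathrm{Acc}=\mathcal C(w)+o(1)$ by (3). Moreover,
$$\mathcal C(w)=\mathcal C(\varphi(w))+o(1)\qquad\text{whenever }0<\eta w\le\tfrac12. \tag{8}$$
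Indeed, $\varphi(w)\sim w$ if $\eta w\le1/\ell$. Otherwise both arguments of $\Psi_L$ are $\eta^{\gamma-1/2+o(1)}$, and $\gamma\ne1/2$. Since $\log(e+t)=\varphi(w)+O(1)$, part (ii) follows.

Letting $\varepsilon\to0$ gives the upper bound in (iii). The next two appendices prove Theorem 2. They also extend (i) and the lower bound in (iii) to all later times. In both, we may assume that $\varepsilon$ is small.

## D PROOF OF THEOREMS 1 AND 2: THE DATA-DRIVEN REGIME

**Strategy.** The fine-grained head tracks an equilibrium proportional to the nuance weight, and its feedback eventually raises that weight. The loss dissipated during this rise prevents a later return to chance.

Put $u=y-x=\chi-\gamma x/2$. Let $t_0$ be the time when $\varphi(w)=H$. By (7), the flow is then inside $\Omega$. Follow it until it reaches the boundary of $\Omega$ or time $p^{-2-\varepsilon}$.

### D.1 The forces on the query

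On $\Omega$, the clean nuance weight is $(1+O(\eta^c))e^u$. Also $\mathbb E(1-a)=O(\eta^c)$ on both sequence types. For the fine head, $r$ and $\tilde r$ both equal $1-1/L+O(h)$. Lemma B.1(a) therefore gives
$$KL\dot h=(1+o(1))\,pe^u-(1+o(1))\,\eta h.$$
By Lemmas B.2 and B.3, $w$ increases and $\dot u=O(\eta^\infty)$. So $\psi=\eta he^{-u}/p$ satisfies
$$KL\dot\psi=\eta\big[1+o(1)-(1+o(1))\psi\big],\qquad\psi(t_0)\le H^C.$$
Thus $\psi=1+o(1)$ from time $t_1=t_0+\eta^{-2}$ onward. At $t_1$, (7) still holds and gives $x=2\log H+O(1)$ and $\chi=o(1)$.

For $t\ge t_1$, put
$$J=(1-1/L)\,phe^u\asymp p^2e^{2u}/\eta.$$
Apply (2) to $Z$. The dependence on $b$ contributes $J\,\partial_iu+O(\eta^c)J$ to $-\partial_iZ$. The dependence on $A$ contributes $O(\eta^c)\eta h^2=O(\eta^c)J$. Hence
$$\kappa\dot x=G-\tfrac\gamma2J+O(\eta^c)(G+J),\qquad\kappa'\dot\chi=J+O(\eta^c)(G+J). \tag{9}$$
In particular, $cJ-CG\le\dot u\le CJ$.

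### D.2 The nuance weight rises

Since $\kappa\dot x\le(1+o(1))G$, the integration leading to (7) gives $e^x\le(1+o(1))Bw^2$. Therefore $\chi\le x\le2\log H+C$. By (9),
$$\kappa\dot x+2\kappa'\dot\chi\ge\tfrac12(G+J). \tag{10}$$
It follows that $\int(G+J)\,dt\le C\log H$, so the errors in (9) integrate to $o(1)$. Consequently,
$$\chi\ge-o(1),\qquad\kappa x+\tfrac\gamma2\kappa'\chi\ge2\kappa\log H-C.$$
These bounds give $x\ge\frac{2\kappa}{\kappa+\kappa'}\log H-C$ and exclude exits from $\Omega$ through $x$ or $R$. They also give
$$e^u\ge(1-o(1))(Bw^2)^{-\gamma/2}. \tag{11}$$

Integrating $\dot w=e^{-\varphi(w)+o(H)}$ yields $\varphi(w)=\log t+o(H)$. This excludes an exit through $w=3H$, because $\varphi(3H)\ge5H/2$.

For $t\ge p^{-2-\varepsilon/2}$, we have $G\le p^{2+\varepsilon/3}$, while (11) gives $J\ge p^2H^{-C}$. Then $\dot u\ge p^2H^{-C}$, which cannot continue until $p^{-2-\varepsilon}$. So the flow reaches $u=-\frac\gamma{10}\log H$ at some time $\tau<p^{-2-\varepsilon}$.

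Up to $\tau$, Theorem 1(i) holds because $a\to1$. By (3), (8) and (11), we also have $\mathrm{Acc}\ge\mathcal C((1+\varepsilon)\Lambda)-o(1)$.

### D.3 Recovery is permanent

Put $u_1=-\frac\gamma2\log H$, $u_2=-\frac\gamma{10}\log H$ and $J_i=p^2e^{2u_i}/\eta$. Let $I_i\subset[t_1,\tau]$ end at the first visit to $u_i$ and begin at the last preceding visit to $u_i-1$. On $I_i$ we have $J\asymp J_i$ and $\dot u\le CJ$. Hence $|I_i|\ge c/J_i$.

On $I_1$, integrating $\partial_hZ$ from zero gives $Z=-(\frac12+o(1))J<0$. Thus $\mathcal E\le U+V\le C\Gamma$, and $\dot{\mathcal E}\le-c\,(\mathcal E_+)^2$. At the end of $I_1$, it follows that $\mathcal E\le C/|I_1|\le CJ_1$.

On $I_2$, (10) gives $\dot{\mathcal E}\le-cJ_2^2$, so the loss falls by at least $cJ_2$. Since $J_1=o(J_2)$,
$$\mathcal E(t)\le-c\,p^2H^{-\gamma/5}/\eta\qquad\text{for all }t\ge\tau.$$
Lemma B.1(d) gives $Z\ge-ph\,\mathbb E_{\rm sp}b$, and $h\le Cp/\eta$ at all times. Therefore, for all $t\ge\tau$,
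$$\mathbb E_{\rm sp}b\ge cH^{-\gamma/5},\qquad\mathbb E_{\rm sp}F\le Cp/\eta,\qquad U=o(1). \tag{12}$$
The last two bounds and Lemma B.1(e) prove Theorem 1(i).

It remains to show that $b$ is typically close to its mean. On specified sequences, let $Y=s_2-s_1\sim\mathcal N(u,2\delta^2)$, where $\delta=\sqrt\eta R$. We have $b\le e^Y$ and $a\le e^{-Y}$. Since $\gamma/5<1/2$, (12) and Lemma B.1(e) imply
$$\mathbb P(Y\ge-\log H)\ge H^{-1/2},\qquad\mathbb P(Y\ge\ell)\le\mathbb P(a\le\eta)\le p^{1/2}.$$
Gaussian quantiles then give $-\log H-u\le C\delta\sqrt{\log H}$ and $\ell-u\ge c\delta\sqrt H$. Subtracting yields $\delta\le C\log H/\sqrt H\to0$.

So $b/\mathbb E_{\rm sp}b\to1$ in probability. Since $H^{-\gamma/5}\gg\sqrt\eta$, (3) gives $\mathrm{Acc}(t)=1-o(1)$ for all $t\ge\tau$. As $\varepsilon$ is arbitrary, both theorems follow in this regime. ∎

## E PROOF OF THEOREMS 1 AND 2: THE NOISE-DRIVEN REGIME

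**Strategy.** Two kinds of sequences carry almost all of the gradient. Sequences with nearly clean scores increase both the head and the query norm. Sequences with misdirected attention decrease the query norm. Comparing these forces rules out a stall, and the loss falls below a level that no large query can attain.

### E.1 Setup

Since $\kappa>1$, we can fix $0<\omega_1<\omega_2<1/2$ with $\omega_1-\omega_1^2>1/(4\kappa)$. Fix $\zeta\in(0,1/10]$. Then choose $z_0$ sufficiently large, and finally $\varepsilon$ sufficiently small. Constants used in choosing $z_0$ do not depend on $z_0$ or $\varepsilon$.

Put $z=R/\sqrt\kappa$. Let $t_1$ be the time when $\varphi(w)=\Lambda/2$. At that time, Appendix C gives $z=2\ell+O(1)$, $\chi=O(\eta^c)$ and $\mathcal E\asymp e^{-\Lambda/2}$. Follow the flow until equality first holds in one of
$$z_0\le z\le4\ell,\qquad|\chi|\le x/\ell,\qquad\eta w\le\omega_2,\qquad\mathcal E\ge e^{-(1+\varepsilon)\Lambda}. \tag{13}$$
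In this region, $0\le z-x=o(1)$.

Since $p\le e^{-\kappa\Lambda}$, Lemma B.3 bounds $V$, $|Z|$ and their derivatives in $w,x,\chi$ by $e^{-(1+4\varepsilon)\Lambda}$. Lemma B.1(d) and loss monotonicity then give
$$\Lambda/2-C\le w\le2\kappa\Lambda,\qquad\bar r\ge c\sqrt\eta\,\mathcal E\ge e^{-(1+2\varepsilon)\Lambda}. \tag{14}$$
Call a quantity *negligible* if it is $O(\eta^\infty)\bar r$. The forces from $V$ and $Z$ are negligible. In E.2 and E.3, all expectations concern general sequences.

### E.2 Two kinds of sequences carry the gradient

**Lemma E.1.** *There is a constant $c_2>0$ such that the contribution to $\bar r$ from outside*
$$\mathcal S_0=\{\|s-m\|_\infty\le\zeta x\}\qquad\text{and}\qquad\mathcal S_1=\{c_2/x\le a\le1/(eT)\}$$
*is negligible.*

*Proof.* Each score has variance $z^2/(4\Lambda)$. Let $\Delta=s_1-\max_{i\ge2}s_i$. For fixed $\theta<1$ and $\theta'>0$,
$$\mathbb P(\Delta\le\theta x)\le e^{-((1-\theta)^2-o(1))\Lambda},\qquad\mathbb P(\|s-m\|_\infty\ge\theta'x)\le e^{-(2\theta'^2-o(1))\Lambda}. \tag{15}$$
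Apply Lemma B.1(c) with $w'$ a small multiple of $1/\eta$. It gives $r\le Ke^{-c_1\Lambda}$ whenever $a>1/(eT)$, for some $c_1\in(0,1)$. Set $\theta=c_1/4$. Four cases cover the complement of $\mathcal S_0\cup\mathcal S_1$.

1. *$\Delta\ge\theta x$ and $s\notin\mathcal S_0$.* The event $\{\Delta\ge\theta x\}$ has probability at least $1/2$. By Lemma B.1(b), $\log r$ varies on it by at most $C\Lambda e^{-\theta z_0}\le\zeta^2\Lambda$. By (15), this case contributes at most $e^{-(\zeta^2-o(1))\Lambda}\bar r$.

2. *$\Delta<\theta x$ and $a>1/(eT)$.* The contribution is at most $e^{-(1+c_1/2-o(1))\Lambda}$, which is negligible by (14).

3. *$a<c_2/x$ and $s_1\ge0.9x$.* Another score must exceed $0.9x$. This has probability at most $e^{-1.6\Lambda}$, which is negligible.

4. *$a<c_2/x$ and $s_1<0.9x$.* Increase $s_1$ by one. The log-density increases by at least $2\Lambda(0.2x-1)/z^2\ge\Lambda/(6x)$. Along this shift, $|\partial_{s_1}a|+|\partial_{s_1}A|\le3a\le3ec_2/x$. For small $c_2$, Lemma B.1(b) shows that $\log r$ changes by at most $\Lambda/(12x)$. A change of variables bounds the contribution by $e^{-\Lambda/(12x)}\bar r$. This is negligible because $x\le4\ell$. ∎

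The two sets are disjoint. Put $r_j=\mathbb E[r;\mathcal S_j]$, so that $r_0+r_1=(1-o(1))\bar r$.

Scaling the query scales every score. With $\mathcal D=s\cdot\nabla_s$, we therefore have
$$\kappa z\dot z=-(1-p)\,\mathbb E[\mathcal DF]+\text{negligible},\qquad\mathcal DF=-wr\,\mathcal Da+\tfrac12\eta w^2\tilde r\,\mathcal DA.$$
Let $S\in[0,\log T]$ be the entropy of the attention weights. Direct differentiation gives
$$\mathcal Da_i=a_i(\log a_i+S),\qquad\mathcal DA=2\sum_ia_i^2(\log a_i+S)\ge0.$$
The last sum is nonnegative because it is the covariance of $a_i$ and $\log a_i$ when $i$ is drawn from $(a_i)$. These derivatives are bounded, so $|\mathcal DF|\le Cwr$ everywhere.

On $\mathcal S_1$, we have $\mathcal Da\le-a$. Hence $\mathcal DF\ge c_2wr/x$.

On $\mathcal S_0$, each $i\ge2$ has $a_i\le e^{-(1-2\zeta)x}\le1/(eT)$, so $a_i\log a_i\le\mathcal Da_i\le-a_i$. Put $\rho=e^{-(1-3\zeta)z}\ge\eta^4$. Summing over $i\ge2$ gives $e^{-2x}\le\mathcal Da\le\rho$ and $\mathcal DA\le2\mathcal Da$. Therefore
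$$(1-2\omega_2)e^{-2x}\,wr\le-\mathcal DF\le\rho\,wr\qquad\text{on }\mathcal S_0. \tag{16}$$

Lemma B.1(a) also gives $|\partial_wF|\le r$ everywhere, and $-\partial_wF\ge cr$ on $\mathcal S_0$. Absorbing negligible terms, we obtain
$$|\dot w|\le C\bar r,\qquad D\dot w\ge cr_0-2r_1,\qquad\kappa z\dot z\le w\,(2\rho r_0-cr_1/z). \tag{17}$$
Choose $C_3$ large, and then $z_0$ large enough that $C_3\rho z$ is small. Combining the last two inequalities gives
$$\kappa z\dot z-C_3\,\rho\,w\dot w\le-\tfrac12\rho\,w\bar r. \tag{18}$$

### E.3 The flow exits through the loss constraint

**Time bound.** By (18), $|\dot z|+|\dot w|\ge c\eta^4\bar r$. Together with (14), this gives $\dot{\mathcal E}\le-c\eta^9\mathcal E^2$. So the flow reaches the boundary of (13) at a time $\tau\le e^{(1+2\varepsilon)\Lambda}$. We now exclude every exit except the last.

**The bound on $\chi$.** By (5), $\partial_{s_1}F\le0$, because $\eta w\tilde r\le r$ and $a-A\le1-a$. The term containing $g$ in (2) moves $(x,\chi)$ radially and does not affect $\chi/x$. Hence
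$$\frac d{dt}\frac\chi x=\frac{(1-p)\,\mathbb E[\partial_{s_1}F]}{\kappa x}\cdot\frac\chi x+O(e^{-(1+4\varepsilon)\Lambda}).$$
The coefficient is nonpositive. The time bound therefore gives $|\chi/x|=O(\eta^c)=o(1/\ell)$.

**The upper bound on $z$.** By (18), $\kappa ze^{(1-3\zeta)z}\dot z\le C_3w\dot w$. Integrating from $t_1$ and using $w\le1/\eta$ gives
$$z\le\frac{2\ell}{1-3\zeta}+C<4\ell. \tag{19}$$

**The bound on $w$.** Initially $\eta w<\omega_1$. Whenever $\eta w\ge\omega_1$, Lemma B.1(c) gives $r\le Ke^{-(\omega_1a-\omega_1^2)/\eta}$. On $\mathcal S_0$ we have $a\ge1-Te^{-z_0/2}$. The choice of $\omega_1$ and (14) then make $r_0$ negligible.

In that case, (17) gives $\dot w\le-C\eta z^2\dot z$. So $w$ grows by at most $C\eta\ell^3$ during any interval spent above $\omega_1/\eta$. It cannot reach $\omega_2/\eta$.

**The lower bound on $z$.** Suppose $z=z_0$. On $\mathcal S_1$, some weight is at least $1/T\ge ea$, so $\Delta\le-1\le-x/z_0$. By (15), $r_1\le e^{-(1+2/z_0)\Lambda}$, which is negligible for $\varepsilon<1/(2z_0)$. Now (16) gives $\dot z>0$. The flow therefore cannot reach $z_0$ from above.

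We conclude that $\mathcal E(\tau)=e^{-(1+\varepsilon)\Lambda}$.

### E.4 Small loss forces a bounded query

For all $t\ge\tau$, loss monotonicity and Lemma B.3(a) give $U\le2e^{-(1+\varepsilon)\Lambda}$.

Choose $a_*\in(0,1)$ with $\kappa Ta_*^2=\varepsilon/3$. On a general sequence, $s_2-s_1\ge\log(1/a_*)$ implies $a\le a_*$. Since $x\le z$ always holds, Lemma B.1(e) gives
$$U\ge c\,\bar N\Big(\sqrt{2\Lambda}\,\Big(1+\frac{\log(1/a_*)}z\Big)\Big)\,\bar N\big(\sqrt{2\varepsilon\Lambda/3}\big).$$
If $z$ exceeded a sufficiently large constant depending on $\varepsilon$, the right side would be at least $e^{-(1+2\varepsilon/3+o(1))\Lambda}$. This contradicts the upper bound on $U$.

Thus $\|v(t)\|\le C_\varepsilon$ for all $t\ge\tau$. Every clean attention weight is then bounded below by a constant. Theorem 1(i) holds at these times, and (3) gives $\mathrm{Acc}(t)=1-o(1)$. Replacing $\varepsilon$ by $\varepsilon/2$ yields the time stated in Theorem 2. The formula for $\sup_t\|v(t)\|$ follows from (7) and (19), since $\zeta$ is arbitrary.

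It remains to consider $[t_1,\tau]$. There $\chi=o(1)$ and $x>0$, so the clean signal weight is bounded below and Theorem 1(i) holds. For the lower bound in Theorem 1(iii), there are two cases.

- If $\gamma>1/2$, then $\mathrm{Acc}\ge1/L-o(1)=\mathcal C(\Lambda)-o(1)$.
- If $\gamma<1/2$, then (19) bounds the clean nuance weight below by $c\eta^{\gamma/(1-3\zeta)}$. For small $\zeta$ this is much larger than $\sqrt\eta$, so $\mathrm{Acc}=1-o(1)$.

This completes the proofs of both theorems. ∎
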